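\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\BR}{\mathsf{BR}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Short Proofs for Ambiguous Commitments in Multi-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the games of Collina, Derr and Roth, in which a leader announces a set of mixed strategies and each of several followers maximizes his worst-case utility over that set. Their main algorithmic theorem says that, if the leader has two actions and ties are broken by an efficiently computable rule, a commitment within any prescribed additive error of the optimum can be found in polynomial time. We give a short proof of this theorem, for the same algorithm and with the same error bound. Their classification of the followers' responses is replaced by one saddle-point observation, and their case analysis of commitments by one monotone rounding map. Their assumption that followers have no weakly dominated actions is not needed. We also replace their NP-hardness proof for many leader actions by a shorter one that works for every tie-breaking rule, and we include condensed proofs of their results on the value of ambiguity.
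\end{abstract}

\section{Introduction}

A Stackelberg leader ordinarily announces one mixed strategy. Collina, Derr and Roth~\cite{CDR} let her announce a \emph{set} of mixed strategies, against whose worst member each follower then protects himself. They show that this is of no use against one follower, but can be worth an arbitrarily large factor against two. One would therefore like to compute a good set. This is not obviously a finite problem: there is a continuum of sets, the followers respond with mixed strategies, and their responses jump as the set moves.

Most of the technical work in~\cite{CDR} goes into solving this problem for a leader with two actions, whose commitments are subintervals of $[0,1]$. We take that result, their Theorem~5, as the main theorem. Its algorithm simply tries all intervals with endpoints in a small set. Its proof is long. It lists a follower's maxmin responses explicitly, in nine cases spread over two lemmas, with several further lemmas in support. It then compares an arbitrary interval with a candidate interval in eight more cases. We show that neither list is needed.

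For intuition, draw the payoff of a follower's mixed strategy as a line over $[0,1]$. If the line rises, its worst case is the left endpoint of the leader's interval. If it falls, its worst case is the right endpoint. If it is flat, every point is a worst case. Now, a strategy is maxmin exactly when it is a best response to one of its own worst cases. So nobody changes his response until an endpoint reaches or leaves a point at which \emph{ordinary} best responses change. Up to that moment the leader's payoff is a fixed affine function, and she may slide both endpoints uphill. She ends at one of the algorithm's candidates.

\subsection{Overview of Our Contributions}

Throughout, the leader has $n$ actions and there are $k$ followers with $m$ actions each.

\begin{itemize}
\item In Section~\ref{sec:model}, we recall the model and prove the standard saddle-point description of maxmin responses (Lemma~\ref{lem:saddle}).
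\item In Section~\ref{sec:gaps}, we give condensed proofs of the results of~\cite{CDR} on the value of ambiguity. These were short already, and the ideas and examples are theirs. The later sections do not use them.
\item In Section~\ref{sec:algorithm}, we prove the main theorem, which concerns $n=2$ (Theorem~\ref{thm:main}). The approximation guarantee rests on Lemma~\ref{lem:saddle}, one further lemma, and a one-paragraph rounding argument. We allow dominated and duplicate actions, and we meet the original bound on the running time.
\item In Section~\ref{sec:hardness}, we prove NP-hardness when $n$ is unbounded, already for $m=2$ and $k\le 5n/2$ (Theorem~\ref{thm:hard}). The proof in~\cite{CDR} combines four families of games and requires ties to be broken toward extreme points. Ours uses one kind of accept-or-decline game and places no condition on the tie-breaking rule.
\end{itemize}

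We do not revisit the side results in the appendix of~\cite{CDR}, such as hardness for commitments spanned by pure strategies.

\section{Related Work}

The maxmin model of ambiguity aversion is due to Gilboa and Schmeidler~\cite{GS}. Deliberate ambiguity has been studied in mechanism design~\cite{DKM}, persuasion~\cite{BLL} and contracting~\cite{DFPS}. The closest work to ours is~\cite{CDR}, which is the source of the model, the algorithm and the original forms of all four theorems below. We know of no other proof of its algorithmic theorem.

That a maxmin decision is a best response to a least favorable distribution is a classical principle going back to Wald; see Gr\"unwald and Dawid~\cite[Section~5]{GD}. Cheng~\cite{Cheng} uses it to rule out gains from ambiguous persuasion when sender and receiver are maxmin and the receiver is dynamically consistent. The single-follower theorem of~\cite{CDR} uses it in the same way. We use it in both directions, as a test for being maxmin, and this is what makes a list of responses unnecessary.

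For classical commitments, optimizing separately over best-response regions goes back to Conitzer and Sandholm~\cite{CS}. Personnat, Lin, Hossain and Parkes~\cite{PLHP} enumerate these regions for many followers and a constant number of leader actions. Our Lemma~\ref{lem:cells} is in substance the exhaustiveness lemma in the appendix of~\cite{CDR}, where it is deduced from the nine-case classification. Their proof also reduces to an increasing leader payoff and moves endpoints next to breakpoints, case by case. Our contribution is the direct proof of the lemma and the single map that handles all cases.

Our hardness reduction adapts the design of Conitzer and Sandholm~\cite[Theorem~7]{CS} for Bayesian Stackelberg games, which has a two-action follower type for each vertex and each edge of a graph. We choose payoffs for which neither ambiguity nor tie-breaking can help the leader. What remains is a maximum feasible subsystem problem, of the kind studied by Amaldi and Kann~\cite{AK}.

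\section{Model}
\label{sec:model}

\subsection{Coupled Games and Ambiguous Commitments}

The leader has action set $A_L$, and each follower $F$ has action set $A_F$. If she plays $p\in\Delta(A_L)$ and he plays $q\in\Delta(A_F)$, he receives $U_F(p,q)$ and she receives $U_{L_F}(p,q)$ from their interaction. Both functions are bilinear, and her total payoff is the sum over followers. The game is \emph{zero-sum} if $U_{L_F}=-U_F$ for every $F$. We write
\[
\BR_F(p)=\argmax_{q\in\Delta(A_F)}U_F(p,q),
\qquad
\varphi_F(p)=\max_{q\in\Delta(A_F)}U_F(p,q).
\]

\begin{definition}[Ambiguous Commitment]
A \emph{commitment} is a non-empty closed convex set $P\subseteq\Delta(A_L)$, announced to all followers. The \emph{maxmin responses} of $F$ form the set
\[
\BR^a_F(P)=\argmax_{q\in\Delta(A_F)}\ \min_{p\in P}U_F(p,q).
\]
A \emph{tie-breaking rule} $s$ assigns to each non-empty set of responses one of its members. The leader's payoff and optimal value are
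\[
W(s,P)=\min_{p\in P}\sum_F U_{L_F}\bigl(p,s(\BR^a_F(P))\bigr),
\qquad
W^*(s)=\sup_P W(s,P).
\]
\end{definition}

There are two classical benchmarks. The value $V^*$ is the maximum of $\sum_F U_{L_F}(p,q_F)$ over all $p$ and all $q_F\in\BR_F(p)$. The value $V_F^*$ is the same quantity when $F$ is the only follower, and the \emph{individualized Stackelberg value} is $ISV=\sum_F V_F^*$.

\subsection{Maxmin Responses as Saddle Points}

We use the minimax theorem in the following form~\cite{Sion}: if $X,Y$ are non-empty compact convex subsets of Euclidean spaces and $f$ is bilinear, then $\max_{y\in Y}\min_{x\in X}f(x,y)=\min_{x\in X}\max_{y\in Y}f(x,y)$. For the main theorem even this can be avoided (Remark~\ref{rem:elementary}).

Given $F$ and $P$, call $p\in P$ a \emph{worst case} for $q$ if it minimizes $U_F(\cdot,q)$ over $P$.

\begin{lemma}[Saddle Points]
\label{lem:saddle}
For $p\in P$ and $q\in\Delta(A_F)$, the following are equivalent:
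\begin{enumerate}
\item[(i)] $q\in\BR_F^a(P)$, and $p$ minimizes $\varphi_F$ over $P$;
\item[(ii)] $q\in\BR_F(p)$, and $p$ is a worst case for $q$.
\end{enumerate}
In particular, $q$ is a maxmin response if and only if it is a best response to one of its worst cases.
\end{lemma}

\begin{proof}
We always have
\begin{equation}
\label{eq:chain}
\min_{p'\in P}U_F(p',q)\ \le\ U_F(p,q)\ \le\ \varphi_F(p),
\end{equation}
and (ii) says that both inequalities are tight. By the minimax theorem, the maximum of the left end over $q$ equals the minimum of the right end over $p\in P$. So the two ends agree exactly when $q$ attains that maximum and $p$ attains that minimum, which is (i). The last claim follows because $\varphi_F$ has a minimizer on $P$.
\end{proof}

\section{Ambiguity and Coupling Advantages}
\label{sec:gaps}

We first recall when ambiguity is worth using. The two theorems of this section are condensed from Theorems~1--4 of~\cite{CDR}.

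\begin{theorem}[No Advantage]
If $k=1$, then $W^*(s)\le V^*$ for every $s$. If the game is zero-sum, then $W^*(s)\le ISV$ for every $s$.
\end{theorem}

\begin{proof}
Fix $P$, let $q_F$ be the response of $F$, and let $d_F$ minimize $\varphi_F$ over $P$. Lemma~\ref{lem:saddle} gives $q_F\in\BR_F(d_F)$, so $U_{L_F}(d_F,q_F)\le V_F^*$. This settles $k=1$. In a zero-sum game the worst case $d_F$ for $q_F$ is the leader's best case. Hence $U_{L_F}(p,q_F)\le V_F^*$ for every $p\in P$, and we sum over $F$.
\end{proof}

\begin{theorem}[Unbounded Advantage]
For every $D>2$ there are games with $k=n=m=2$ such that, for every $s$,
\begin{enumerate}
\item[(a)] the first is zero-sum and has $V^*\le -D$ and $W^*(s)=-2$;
\item[(b)] the second has $ISV=2/D$ and $W^*(s)\ge1$.
\end{enumerate}
Thus the ambiguity gap $|V^*|/|W^*(s)|$ in (a) and the coupling gap $W^*(s)/ISV$ in (b) are at least $D/2$.
\end{theorem}

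\begin{proof}
In both games, follower $i\in\{1,2\}$ has a safe action worth $1$ and a risky action worth $Dp_i$. Against $P=\Delta(A_L)$, taking the risk with probability $t$ guarantees exactly $1-t$, so both followers play safe.

(a) This commitment earns the leader $-2$. None earns more, since each follower can guarantee $1$. Against a single $p$, the followers collect at least $Dp_1+Dp_2=D$.

(b) Let the leader receive $p_i$ from follower $i$ if he plays safe, and $0$ otherwise. Then $\Delta(A_L)$ earns $p_1+p_2=1$. Against a single $p$, playing safe is a best response only when $p_i\le1/D$, so $V_i^*=1/D$.
\end{proof}

\section{A Poly-time Algorithm for Two Leader Actions}
\label{sec:algorithm}

Let $n=2$, and identify a leader strategy with the probability $x\in[0,1]$ of her second action. A commitment is then an interval $[\ell,u]$, possibly a single point. Each $U_F(\cdot,q)$ is a line, and $\varphi_F$ is the upper envelope of $m$ lines, so it has at most $m-1$ kinks.

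\begin{definition}[Cells]
Let $M$ consist of $0$, $1$ and the kinks in $(0,1)$ of all the functions $\varphi_F$. A \emph{cell} is either a single point of $M$ or the open interval between two consecutive points of $M$.
\end{definition}

\begin{lemma}[Only the Cells Matter]
\label{lem:cells}
For every follower $F$, the set $\BR_F^a([\ell,u])$ is determined by the cell of $\ell$ and the cell of $u$.
\end{lemma}

\begin{proof}
Fix $q$. On an open cell, $\varphi_F-U_F(\cdot,q)$ is affine and non-negative, so it vanishes everywhere or nowhere. Hence $\BR_F(x)$ depends only on the cell of $x$.

The worst cases for $q$ are $\ell$ alone, $u$ alone, or all of $[\ell,u]$, according as the line $U_F(\cdot,q)$ rises, falls, or is flat. By Lemma~\ref{lem:saddle}, $q$ is a maxmin response if and only if, respectively,
\[
q\in\BR_F(\ell),\qquad q\in\BR_F(u),\qquad\text{or}\qquad q\in\BR_F(x)\ \text{ for some }x\in[\ell,u].
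\]
Each condition depends only on the cells of $\ell$ and $u$, since $[\ell,u]$ meets exactly these cells and the ones between them.
\end{proof}

Algorithm~\ref{alg} is the algorithm of~\cite{CDR}, without its initial deletion of weakly dominated actions. Under their hypothesis that there are no such actions, that step does nothing.

\begin{algorithm}[h]
\caption{Search over Candidate Intervals~\cite{CDR}}
\label{alg}
\KwData{A game with $n=2$, a tie-breaking rule $s$, and $\epsilon>0$}
(1) Compute $M$. If necessary, decrease $\epsilon$ below the least distance between two points of $M$\;
(2) Let $N=\{\mu-\epsilon,\ \mu,\ \mu+\epsilon : \mu\in M\}\cap[0,1]$\;
(3) Return an interval that maximizes $W(s,[\ell,u])$ over all $\ell\le u$ in $N$\;
\end{algorithm}

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $n=2$ and $C=\max_F\max_{a\in A_F}|U_{L_F}(1,a)-U_{L_F}(0,a)|$. For every tie-breaking rule $s$ and every $\epsilon>0$, Algorithm~\ref{alg} returns a commitment $P$ with
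\[
W(s,P)\ \ge\ W^*(s)-\epsilon kC.
\]
If a call to $s$ takes time at most $S\ge1$, the algorithm can be run in time $O(k^2m^2+km^2S)$, counting arithmetic operations at unit cost. This is within the bound $O(km^2+k^2m^2S)$ of~\cite{CDR}.
\end{theorem}

\begin{proof}
\emph{Approximation.} Take any commitment $[\ell,u]$, and let $q_F$ be the response of $F$. The function $g(x)=\sum_F U_{L_F}(x,q_F)$ is affine, with slope at most $kC$ in absolute value. By the symmetry $x\mapsto1-x$ we may assume that $g$ is non-decreasing, so that $W(s,[\ell,u])=g(\ell)$. Push every point toward the right end of its cell:
\[
\rho(x)=
\begin{cases}
x & \text{if }x\in M,\\
\mu'-\epsilon & \text{if $x$ lies in the open cell }(\mu,\mu').
\end{cases}
\]
The map $\rho$ takes values in $N$, keeps every point in its cell, is non-decreasing, and satisfies $\rho(x)\ge x-\epsilon$. So $[\rho(\ell),\rho(u)]$ is a candidate in step (3), and by Lemma~\ref{lem:cells} it draws the same responses $q_F$. Therefore
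\[
W(s,P)\ \ge\ W\bigl(s,[\rho(\ell),\rho(u)]\bigr)\ =\ g(\rho(\ell))\ \ge\ g(\ell)-\epsilon kC\ =\ W(s,[\ell,u])-\epsilon kC.
\]
Taking the supremum over $[\ell,u]$ proves the guarantee.

\medskip
\emph{Running time.} Comparing the actions of $F$ in pairs gives the interval on which each is optimal. So in time $O(m^2)$ we obtain $\varphi_F$, a minimizer $z_F$ of it, and the optimal actions on each of his \emph{own} $O(m)$ cells, meaning the cells of the game in which he is the only follower. His response sets are then explicit. By convexity, the point $d$ of $[\ell,u]$ nearest to $z_F$ minimizes $\varphi_F$ on $[\ell,u]$. By Lemma~\ref{lem:saddle}, $\BR_F^a([\ell,u])$ consists of those $q\in\BR_F(d)$ whose line has slope $\ge0$ if $d<u$, and slope $\le0$ if $d>\ell$. This is the description we pass to $s$.

By Lemma~\ref{lem:cells} applied to $F$ alone, $O(m^2)$ calls to $s$ suffice to tabulate the line $U_{L_F}(\cdot,q_F)$ for every pair of his own cells. All the tables together cost $O(km^2S)$. Now sort $N$, which has $O(km)$ points. For each $\ell\in N$, move $u$ upward through $N$, maintain the sum $g$, and record $W(s,[\ell,u])=\min\{g(\ell),g(u)\}$. A follower's term is updated only when $u$ enters another of his own cells, so one pass costs $O(km)$ and all passes cost $O(k^2m^2)$.
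\end{proof}

\begin{remark}[Avoiding the Minimax Theorem]
\label{rem:elementary}
Lemma~\ref{lem:saddle} needs only one pair $(p,q)$ that makes~\eqref{eq:chain} tight. For $n=2$ such a pair is easy to exhibit. Let $d$ minimize $\varphi_F$ on $[\ell,u]$. If $d<u$, the piece of $\varphi_F$ just to the right of $d$ has slope $\ge0$. If $d>\ell$, the piece just to the left has slope $\le0$. If only one of these applies, let $q$ be an action giving that piece. If both apply, mix two such actions to get slope $0$. If neither applies, take any $q\in\BR_F(d)$. Then $q$ is a best response to $d$, and $d$ is a worst case for $q$.
\end{remark}

\begin{remark}[Consistent Commitments]
An interval is \emph{consistent} if the leader's payoff $g$ is constant on it, that is, if $\ell=u$ or $g$ is flat. Rounding by $\rho$ preserves both properties. So restricting step (3) to consistent candidates gives the same guarantee relative to the supremum over consistent commitments, as remarked in~\cite{CDR}.
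\end{remark}

\section{Hardness Results}
\label{sec:hardness}

We now let $n$ grow. We use the fact that minimum vertex cover is NP-hard on graphs of maximum degree three~\cite{GJS}. A commitment may be represented in any way that lets us compute one of its points in polynomial time, for example by a list of rational extreme points or linear inequalities.

\begin{theorem}[NP-Hardness]
\label{thm:hard}
For every tie-breaking rule $s$, it is NP-hard to compute $W^*(s)$, and NP-hard to find an optimal commitment. This holds even for games with $m=2$ and $k\le5n/2$.
\end{theorem}

\begin{proof}
Take a graph $(V,E)$ with $n$ vertices, at least one edge and maximum degree three. Let $\tau$ be the size of a minimum vertex cover. The leader's actions are the vertices. There is one follower for each vertex and one for each edge, so $k=n+|E|\le5n/2$. A follower may \emph{decline}, which pays $0$ to both parties, or \emph{accept}, which pays $1$ to the leader and $h_F(p)$ to himself, where
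\[
h_v(p)=1-4n\,p_v\quad(v\in V),
\qquad
h_{vw}(p)=4n\,(p_v+p_w)-3\quad(vw\in E).
\]
These functions are affine on the simplex, so they come from payoff matrices, with integer entries of magnitude $O(n)$. Accepting with probability $t$ guarantees exactly $t\min_{p\in P}h_F(p)$. Whatever $s$ is, $F$ therefore accepts if $h_F$ is positive on all of $P$, and declines if $h_F$ is negative somewhere on $P$.

Suppose the leader commits to just the uniform distribution on a minimum cover. Then $h_{vw}\ge1$ for every edge, and $h_v=1$ for every vertex outside the cover. All these followers accept, so $W^*(s)\ge k-\tau$.

Conversely, take any commitment $P$ and any $p\in P$. Let $K=\{v: 4n\,p_v>1\}$, and let $E'$ be the set of edges with no endpoint in $K$. Then $h_F(p)<0$ for every follower in $K\cup E'$, so $W(s,P)\le k-|K|-|E'|$. Adding to $K$ one endpoint of each edge of $E'$ gives a vertex cover of size at most $k-W(s,P)$. Hence $W^*(s)=k-\tau$, and from an optimal $P$ this construction produces a minimum vertex cover in polynomial time.
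\end{proof}

\end{document}
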